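\documentclass[twoside, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator*{\argmax}{arg\,max}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{A Short Proof of the Asymptotic Equivalence between \\ the Cluster Tree and the Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population can be clustered by the level sets of its density or by the gradient lines. Arias-Castro and Qiao linked these approaches through two algorithms that climb the cluster tree by successive projections. They showed that, as the step size tends to zero, each algorithm returns the mode selected by the gradient flow and its path converges to the gradient line. We give a single short and elementary proof of both theorems. When each edge of the path is traveled at a velocity equal to the gradient at its upper end, the path solves the gradient flow equation up to a small error, and Gr\"onwall's inequality applies directly. Convergence rates and uniformity in the starting point follow in a few more lines.
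\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two definitions of a cluster in terms of a density date from 1975. This paper gives a simple proof of the theorems that connect them.

\subsection{The cluster tree}

For Hartigan \cite{hartigan}, a cluster is a connected component of an upper level set of the density. Ordered by inclusion, these components form the {\em cluster tree}. The tree does not say to which of its leaves a given point belongs. Arias-Castro and Qiao \cite{source} supply such a rule: project the point onto a slightly higher level set, and repeat. They consider two versions, one with a prescribed gain in level and one with a prescribed search radius.

Both iterations have counterparts in optimization. The first is a form of Moreau's catching-up algorithm \cite{moreau}, and is used in \cite{curves, orbits}, together with the Arzel\`a--Ascoli theorem, to prove that nonsmooth functions admit descent curves. The second is studied in \cite{brox} as the ball-proximal point method.

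\subsection{The gradient flow}

For Fukunaga and Hostetler \cite{fukunaga}, a cluster consists of the points whose gradient ascent lines end at the same mode; see \cite{chacon} for a modern account and \cite{moving} for the way these lines traverse the cluster tree. The main result of \cite{source}, stated there as Theorems 3.1 and 3.2, is that both projection algorithms recover this clustering, and the gradient lines themselves, as the step size vanishes.

The proof in \cite{source} compares the iterates with the flow of $\nabla f/\|\nabla f\|^2$, where $f$ is the density. It draws on Federer's theory of reach and on an expansion of the projection map. Since this vector field is singular at critical points, an induction is needed to keep the iterates in a tube around the gradient line. Further lemmas describe the clusters near a mode, and the second algorithm requires a second pass through the argument.

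The simplest later argument we know of is in \cite[Sec 3]{hill}. It identifies the end point for a family of hill-climbing algorithms, among them Max Shift, which is the second algorithm up to the handling of ties. It works with the flow of $\nabla f/\|\nabla f\|$ and avoids reach, but it keeps the expansion of a step, the tube and the induction, and it needs a lower bound on the step lengths.

\subsection{Contribution}

We prove both theorems of \cite{source} in full and at the same time, with none of the devices just listed. The tools are Taylor's inequality, the Lagrange multiplier rule and Gr\"onwall's inequality.

We start from an observation made in \cite[Sec 4.1]{source}: a projection onto a level set is a backward Euler step, $q_k = q_{k-1} + h_k \nabla f(q_k)$. (For convex functions, see also \cite{selfcontracted}.) The time steps $h_k$ are implicit and need not be small. Our point is that {\em they never have to be estimated}. If the $k$th edge is traveled at velocity $\nabla f(q_k)$, then the difference between the velocity and the local gradient is controlled by the length of the edge, however long the trip takes. And once a vertex with a small gradient is reached, standing still there is an equally good approximate solution. This lets us compare the iterates with the flow of $\nabla f$ itself, which is globally Lipschitz, by an inequality valid for every starting point, step size and time.

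The other ingredients are classical. Regarding a polygon as an approximate solution of a differential equation is a textbook device \cite[Ch 1]{coddington}, and the neighborhood in which we trap the iterates is the one from the proof of Lyapunov's stability theorem. Our argument that the second algorithm terminates is a variant of that in \cite[Lem 3.1]{hill}.

Section~\ref{sec:setting} fixes the assumptions and notation. Section~\ref{sec:algorithms} states the algorithms and the theorems, and Section~\ref{sec:discussion} describes what else the argument yields. All proofs are in Section~\ref{sec:proofs}.

\section{Setting and preliminaries}
\label{sec:setting}

We work with a density $f$ on $\bbR^d$ under the assumptions of \cite{source}:
\begin{itemize}
\item {\em Decay.} $f(x) \to 0$ as $\|x\| \to \infty$.
\item {\em Smoothness.} $f$ is of class $C^2$, and $f$, its gradient $\nabla f$ and its Hessian $Hf$ are bounded.
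\item {\em Morse property.} $Hf$ is invertible wherever $\nabla f$ vanishes.
\end{itemize}
A {\em mode} is a local maximum of $f$, so that $Hf$ is negative definite at a mode. We write $B(x,r)$ and $\bar B(x,r)$ for the open and closed balls.

\subsection{Level sets and cluster tree}

Let $\cL_t := \{f = t\}$ and $\cU_t := \{f \ge t\}$. The {\em cluster of a point} $y$, denoted $\cC(y)$, is the connected component of $\cU_{f(y)}$ containing $y$. It is closed, and it contains every path from $y$ along which $f$ stays at or above $f(y)$.

\subsection{Gradient lines and gradient flow}

Because $\nabla f$ is Lipschitz, the equation
\begin{equation}
\gamma_x(0) = x, \qquad \dot\gamma_x(t) = \nabla f(\gamma_x(t)),
\end{equation}
has a unique solution on $[0,\infty)$, and $\gamma_x(t)$ is continuous in $x$. The function $f \circ \gamma_x$ has derivative $\|\nabla f(\gamma_x)\|^2$ and so is non-decreasing. The {\em gradient ascent line} from $x$ is $\cZ := \gamma_x([0,\infty))$. The {\em basin of attraction} of a mode $x_*$ is the set of $x$ for which $\gamma_x(t) \to x_*$ as $t \to \infty$.

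\subsection{Metric projection and Hausdorff distance}

A {\em projection} of a point onto a nonempty closed set is any nearest point of that set. It need not be unique, and all our statements hold however the projections are chosen. Convergence of sets refers to the Hausdorff distance,
\[
d_H(\cA, \cB) := \max\Big\{\sup_{a \in \cA} \inf_{b \in \cB} \|a-b\|,\ \sup_{b \in \cB} \inf_{a \in \cA} \|a-b\|\Big\}.
\]

\section{Cluster tree: Two successive projection algorithms}
\label{sec:algorithms}

The algorithms and theorems in this section are those of \cite[Sec 3]{source}. Each algorithm starts at $q_0 = x$ and produces iterates $q_1, q_2, \dots$ of increasing density. We let $\cQ$ denote the polygonal line through $q_0, q_1, q_2, \dots$

\subsection{Climbing with a fixed gain in level: Algorithm~\ref{alg:1}}

\begin{algorithm}
\label{alg:1}
Fix $\eta > 0$. At step $k \ge 1$, the target level is $t_k := f(x) + k\eta = f(q_{k-1}) + \eta$. If $\cL_{t_k}$ is nonempty, take a projection of $q_{k-1}$ onto it, and if this projection lies in $\cC(q_{k-1})$, accept it as $q_k$. If either condition fails, stop and output $\argmax_{\cC(q_{k-1})} f$.
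\end{algorithm}

A rejected projection belongs to another branch of the tree. As in the analysis of \cite{source}, it is not a vertex of $\cQ$.

\begin{theorem}
\label{thm:alg1}
Let $x_*$ be a mode and $x$ a point of its basin of attraction. Started at $x$, Algorithm~\ref{alg:1} returns $x_*$ for all sufficiently small $\eta$, and $d_H(\cQ, \cZ) \to 0$ as $\eta \to 0$.
\end{theorem}

\subsection{Climbing with a fixed radius: Algorithm~\ref{alg:2}}

\begin{algorithm}
\label{alg:2}
Fix $\eps > 0$. At step $k \ge 1$, the target level is $t_k := \max_{\bar B(q_{k-1}, \eps)} f$. Take a projection of $q_{k-1}$ onto $\cL_{t_k}$. If it differs from $q_{k-1}$, which is the case exactly when $t_k > f(q_{k-1})$, accept it as $q_k$. Otherwise, stop and output $q_{k-1}$.
\end{algorithm}

\begin{theorem}
\label{thm:alg2}
Let $x_*$ be a mode and $x$ a point of its basin of attraction. Started at $x$, Algorithm~\ref{alg:2} stops after finitely many steps and returns $x_*$ for all sufficiently small $\eps$, and $d_H(\cQ, \cZ) \to 0$ as $\eps \to 0$.
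\end{theorem}

It is standard that the basins of the modes cover the population up to a null set \cite{chacon}, so the theorems say that both algorithms lead to the gradient flow partition. This fact plays no part in their proof.

\section{Discussion}
\label{sec:discussion}

\subsection{Milder assumptions on the density}

Our proof of Theorems~\ref{thm:alg1} and~\ref{thm:alg2} uses only that $f$ is bounded above, that $\nabla f$ is Lipschitz, and that the mode $x_*$ is an isolated critical point. (Such a mode is a strict local maximum, since nearby points at the same level would be critical too.) Both conclusions of each theorem therefore hold under these conditions. For the first conclusion, an extension to degenerate modes is sketched in \cite[Sec 4.2]{source} by modifying the density.

\subsection{Bound on the Hausdorff distance}

In the setting of Section~\ref{sec:setting}, {\em $d_H(\cQ, \cZ)$ is $O(\sqrt\eta)$ for Algorithm~\ref{alg:1} and $O(\eps)$ for Algorithm~\ref{alg:2}.} These are the rates stated in \cite[Sec 4.3]{source}. We derive them in Section~\ref{sec:rate} from the fact that the flow contracts near a non-degenerate mode.

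\subsection{Uniform consistency}

In Section~\ref{sec:uniform} we show that {\em both theorems, and the rates above, hold uniformly over $x$ in any compact subset of the basin of $x_*$.} The modes are countably many and their basins have total probability one. By inner regularity, a finite union of such compact sets thus has probability as close to one as desired, which gives the uniform consistency stated in \cite[Sec 4.4]{source}.

\section{Technical details}
\label{sec:proofs}

Let $\kappa > 0$ be a Lipschitz constant for $\nabla f$. When $\nabla f(y) \ne 0$, set $N(y) := \nabla f(y)/\|\nabla f(y)\|$. Taylor's inequality gives
\begin{equation}
\label{taylor}
f(y + u N(y)) \ge f(y) + u \|\nabla f(y)\| - \tfrac12 \kappa u^2, \qquad u \ge 0.
\end{equation}
We use Gr\"onwall's inequality in the following form: if $g$ is continuous and $g(t) \le a + \kappa \int_0^t g$ for all $t \ge 0$, then $g(t) \le a e^{\kappa t}$.

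Each algorithm has one parameter, $\eta$ or $\eps$. To treat them together, we define the other parameter by
\begin{equation}
\label{tie}
\eta = \tfrac12 \kappa \eps^2.
\end{equation}

\subsection{Preliminaries}

\begin{lemma}
\label{lem:step}
Suppose either algorithm is at a point $q$ with $\|\nabla f(q)\| > \kappa\eps$. Then it does not stop there, and the next iterate $q'$ satisfies
\[
f(q') \ge f(q) + \eta, \qquad \|q' - q\| \le \eps, \qquad q' = q + h \nabla f(q') \ \text{ for some } h > 0.
\]
Moreover, $f$ increases along the segment $[q, q']$.
\end{lemma}

\begin{proof}
By \eqref{taylor} and \eqref{tie}, $f(q + \eps N(q)) > f(q) + \eta$. So the target level is at least $f(q) + \eta$ and is attained in $\bar B(q, \eps)$; for Algorithm~\ref{alg:1} this is the intermediate value theorem. Any projection $q'$ onto that level set thus has the first two properties.

For $y \in [q, q']$,
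\[
\|\nabla f(q') - \nabla f(y)\|
\le \kappa \big(\eps - \|y - q\|\big)
< \|\nabla f(q)\| - \kappa \|y - q\|
\le \|\nabla f(y)\|,
\]
and hence $\nabla f(y)^\top \nabla f(q') > 0$. In particular $\nabla f(q') \ne 0$. As $q'$ minimizes the distance to $q$ on a level set, the Lagrange multiplier rule gives $q' - q = h \nabla f(q')$ for some real $h$. The derivative of $f$ along the segment, $h \nabla f(y)^\top \nabla f(q')$, then has the sign of $h$ throughout, and this sign is positive because $f(q') > f(q)$. It follows that $q' \in \cC(q)$ and $q' \ne q$, so $q'$ is accepted.
\end{proof}

Since $f$ is bounded, Lemma~\ref{lem:step} shows that the algorithm reaches a first iterate $q_m$, $m \ge 0$, with $\|\nabla f(q_m)\| \le \kappa\eps$. It also allows us to define a continuous path $p : [0,\infty) \to \cQ$ as follows:
\begin{quote}
{\em Starting at $x$, travel each edge $[q_{k-1}, q_k]$, $k = 1, \dots, m$, at the constant velocity $\nabla f(q_k)$. Then rest at $q_m$ forever.}
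\end{quote}
By the same lemma, $f \circ p$ is non-decreasing.

\begin{lemma}
\label{lem:path}
For all $x$, all $\eps > 0$ and all $t \ge 0$, we have $\|p(t) - \gamma_x(t)\| \le \eps e^{\kappa t}$.
\end{lemma}

\begin{proof}
On the $k$th edge, $\dot p = \nabla f(q_k)$ and $\|p - q_k\| \le \eps$. At rest, $\dot p = 0$ and $\|\nabla f(p)\| \le \kappa\eps$. So, except at finitely many times,
\begin{equation}
\label{defect}
\|\dot p - \nabla f(p)\| \le \kappa\eps.
\end{equation}
With $g := \eps + \|p - \gamma_x\|$, this gives $\|\dot p - \dot\gamma_x\| \le \kappa g$. Therefore $g(t) \le \eps + \kappa \int_0^t g$, and Gr\"onwall's inequality concludes.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:alg1} and~\ref{thm:alg2}}
\label{sec:main}

Take any $\delta > 0$ so small that $x_*$ is the only critical point and the only maximizer of $f$ in $\bar B(x_*, 2\delta)$. Let $s < f(x_*)$ be the maximum of $f$ on the shell $\{y : \delta \le \|y - x_*\| \le 2\delta\}$, and set
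\[
\cV := \{y \in B(x_*, \delta) : f(y) > s\}.
\]
This is an open neighborhood of $x_*$. For $y \in \cV$, the set $\cU_{f(y)}$ misses the shell, so that
\begin{equation}
\label{trap}
\cC(y) \subset \cV \qquad \text{and} \qquad \cU_{f(y)} \cap \bar B(y, \delta) \subset \cV.
\end{equation}
Since $\gamma_x(t) \to x_*$, there are $T \ge 0$ and $0 < r \le \delta$ with $\bar B(\gamma_x(T), r) \subset \cV$. From now on, assume
\begin{equation}
\label{small}
\eps \le r e^{-\kappa T}.
\end{equation}
By Lemma~\ref{lem:path}, $\|p - \gamma_x\| \le r$ on $[0,T]$, and in particular $p(T) \in \cV$. As $f$ is non-decreasing along $p$ and $\gamma_x$, the first inclusion in \eqref{trap} keeps both paths in $\cV$ from time $T$ on. Hence $q_m \in \cV$. All later iterates are then in $\cV$ as well, by the first inclusion for Algorithm~\ref{alg:1}, and by the second (with $\eps \le \delta$) for Algorithm~\ref{alg:2}.

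\subsubsection{The algorithms return $x_*$}

Algorithm~\ref{alg:1} gains $\eta$ at each step, so it stops at some $q_n$ with $n \ge m$. By \eqref{trap}, $\cC(q_n)$ is a compact subset of $\cV$. Any maximizer $y$ of $f$ on it is critical, since otherwise, by \eqref{taylor}, a short segment from $y$ in the direction $N(y)$ would stay in $\cC(q_n)$ and reach higher values. The only critical point in $\cV$ is $x_*$, which is therefore the output.

For Algorithm~\ref{alg:2}, if $k \ge j+2$ then $f(q_k) > f(q_{j+1}) = \max_{\bar B(q_j, \eps)} f$, and so $\|q_k - q_j\| > \eps$. A bounded sequence with this property is finite. Its last term is a local maximum of $f$ lying in $\cV$, and is therefore $x_*$.

\subsubsection{Convergence}

The pieces $p([0,T]) \subset \cQ$ and $\gamma_x([0,T]) \subset \cZ$ are within Hausdorff distance $r \le \delta$. The rest of $\cQ$ consists of $p([T,\infty))$ and the edges after $q_m$, and the rest of $\cZ$ is $\gamma_x([T,\infty))$. Both lie in the convex set $B(x_*, \delta)$. Thus $d_H(\cQ, \cZ) \le 2\delta$ under \eqref{small}. As $\delta$ can be taken arbitrarily small, both theorems are proved. \qed

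\subsection{Proof of the claims in Section~\ref{sec:discussion}}

\subsubsection{Bound on the Hausdorff distance}
\label{sec:rate}

In Section~\ref{sec:main}, fix $\delta$ so that, in addition, the eigenvalues of $Hf$ are at most $-\lambda < 0$ on $B(x_*, \delta)$. Assume \eqref{small} and let $w := p - \gamma_x$. After time $T$ both paths are in that ball, so by \eqref{defect}, except at finitely many times,
\[
\frac12 \frac{\mathrm{d}}{\mathrm{d}t} \|w\|^2
= w^\top \big(\nabla f(p) - \nabla f(\gamma_x)\big) + w^\top \big(\dot p - \nabla f(p)\big)
\le -\lambda \|w\|^2 + \kappa\eps \|w\|.
\]
So after time $T$, $\|w\|$ decreases whenever it exceeds $\kappa\eps/\lambda$. With Lemma~\ref{lem:path} on $[0,T]$, we get $\|w(t)\| \le (e^{\kappa T} + \kappa/\lambda)\eps$ for all $t \ge 0$.

It remains to account for the edges after $q_m$. For $k > m$, a Taylor expansion at $q_m$ gives
\[
0 \le f(q_k) - f(q_m) \le \kappa\eps \|q_k - q_m\| - \tfrac12 \lambda \|q_k - q_m\|^2,
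\]
so these edges lie in $\bar B(q_m, 2\kappa\eps/\lambda)$. Altogether,
\begin{equation}
\label{rate}
d_H(\cQ, \cZ) \le \big(e^{\kappa T} + 3\kappa/\lambda\big)\, \eps,
\end{equation}
where $\eps = \sqrt{2\eta/\kappa}$ in the case of Algorithm~\ref{alg:1}. \qed

\subsubsection{Uniform convergence}
\label{sec:uniform}

The condition \eqref{small} and the bound \eqref{rate} depend on $x$ only through $T$ and $r$. Let $\cK$ be a compact subset of the basin of $x_*$. The sets $\{x : \gamma_x(T) \in \cV\}$, $T \ge 0$, are open, increase with $T$ by \eqref{trap}, and cover $\cK$. So one of them contains $\cK$. For that $T$, the set $\{\gamma_x(T) : x \in \cK\}$ is a compact subset of the open set $\cV$, and a single $r$ serves for all $x \in \cK$. \qed

\end{document}
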